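# The Second-Order Price of Adversarial Robustness in Bandits with Bounded Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-armed bandit problem with rewards in $[0,1]$. Riou and Honda (2020) proved that Non-parametric Thompson Sampling, which needs no optimization, pulls a suboptimal arm the asymptotically optimal $(1+o(1))\log T/\mathcal K_{\inf}$ times in expectation. We ask how few pulls are possible for a horizon-free policy that must also withstand an adversary, and we answer up to an additive constant. We give an optimization-free algorithm with adversarial pseudo-regret $O(\sqrt{KT})$ whose expected number of pulls of a suboptimal arm is at most
$$\frac{\log T+\frac{\kappa}{2}\log\log T}{\mathcal K_{\inf}}+O(1),$$
where $\kappa\in\{0,1\}$ is an explicit function of the instance. We then prove a matching converse for all horizon-free policies with adversarial pseudo-regret $O(T^\alpha)$, $\alpha<1$. They need $\log T/\mathcal K_{\inf}-O(1)$ pulls on every instance, and the term $\frac12\log\log T$ cannot be improved for almost every arm distribution with $\kappa=1$. In particular, the negative second-order terms known in the stochastic setting are incompatible with robustness.

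**Keywords:** Multi-armed Bandit Problem, Second-Order Regret, Adversarial Robustness, Universal Portfolio

## 1. Introduction

In a multi-armed bandit, an agent repeatedly chooses one of $K$ arms and sees the reward of that arm only. Its *regret* after $T$ rounds is the expected reward it has lost by not always choosing the best arm. When each arm pays i.i.d. rewards, a consistent policy must pull a suboptimal arm at least $(1-o(1))\log T/\mathcal K_{\inf}$ times in expectation (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). The divergence $\mathcal K_{\inf}$ is recalled in Section 2.

Three groups of algorithms are relevant here. The first attains this bound by computing $\mathcal K_{\inf}$. It includes IMED (Honda and Takemura, 2015) and KL-UCB-Switch (Garivier et al., 2022). Both have a negative second-order term of order $\log\log T$, the latter when $T$ is known. Garivier et al. (2019) give a lower bound of that order.

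The second group replaces optimization by randomization. Riou and Honda (2020, Theorem 5) proved that Non-parametric Thompson Sampling (TS) attains the bound with an $o(\log T)$ remainder. Baudry et al. (2023) extended this type of analysis to other policies and models.

The third group, which starts with Bubeck and Slivkins (2012) and Auer and Chiang (2016), also gives guarantees for adversarial rewards. The stochastic bounds of Zimmert and Seldin (2021) and Ito et al. (2022) come within a factor of about two of the gap-based and variance-based lower bounds, respectively. For Gaussian rewards under a corruption budget, a recent preprint (arXiv:2612.50118) keeps the exact leading constant with an $O(\log\log T)$ remainder.

Robustness matters even when rewards are nearly i.i.d. Suppose that requests are routed to one of two servers, and that both servers fail briefly at the start. Section 5 shows that a failure lasting $O(\log T)$ rounds can give Non-parametric TS linear regret.

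In this paper, we strengthen the guarantee of Riou and Honda with a new optimization-free algorithm, Portfolio Sampling. It has an explicit remainder in place of $o(\log T)$, and it has minimax-order regret against adversaries. Our main finding is that this remainder is optimal, up to a constant, among robust policies.

The converse needs a new argument, because a change of measure between stochastic instances also applies to IMED and so cannot give a positive second-order term. We show that the regret an adversary could still inflict on a robust policy behaves like the wealth of a gambler. This wealth must reach order $T$, and the gambler must learn how to bet from about $\log T$ observations. Learning one parameter from that many observations costs $\frac12\log\log T$.

## 2. Preliminaries

There are $K\ge2$ arms. In round $t$, an adversary chooses $r_t\in[0,1]^K$, using the past and private randomness. The agent simultaneously chooses $I(t)\in[K]$ and observes $r_{t,I(t)}$. The pseudo-regret is
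$$\bar R_T=\max_{j\in[K]}\mathrm E\Big[\sum_{t=1}^T(r_{t,j}-r_{t,I(t)})\Big].$$
We call a policy **robust** if it does not depend on $T$ and there are $C$ and $\alpha\in(0,1)$ such that $\bar R_T\le CT^\alpha$ for all $T$ and all adversaries.

In a *stochastic instance*, all rewards are independent and those of arm $i$ have distribution $F_i$ with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$. Then $\bar R_T=\sum_i\Delta_i\mathrm E[N_i(T)]$.

Let $\mathcal K_{\inf}(F,\mu)$ be the infimum of $\mathrm{KL}(F\|G)$ over distributions $G$ on $[0,1]$ with mean above $\mu$. For $\mu\in[0,1)$ and $b\in[0,1]$, define
$$L_{b,\mu}(x)=1+b\,\frac{\mu-x}{1-\mu}=1-b+b\,\frac{1-x}{1-\mu}.$$

We use two published results. The first is the dual formula of Honda and Takemura (2010, Theorem 8): for $\mu\in(0,1)$,
$$\mathcal K_{\inf}(F,\mu)=\max_{b\in[0,1]}\mathrm E_F[\log L_{b,\mu}(X)].\tag{1}$$
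The second is the universal portfolio bound of Cover and Ordentlich (1996). If $\Pi_0$ is the $\mathrm{Beta}(\frac12,\frac12)$ distribution and $y_1,\dots,y_n\ge0$, then
$$\int\prod_{k=1}^n(1-b+by_k)\,\Pi_0(db)\ge\frac1{2\sqrt{n+1}}\max_{b\in[0,1]}\prod_{k=1}^n(1-b+by_k).\tag{2}$$

The second-order term will depend on
$$\kappa(F,\mu)=\mathbb 1\left(\mathrm E_F\Big[\frac{1-\mu}{1-X}\Big]>1\right).$$
For example, $\kappa=1$ if $F$ has an atom at $1$, and $\kappa=0$ if $F$ is supported on $[0,\mu]$. For a distribution $Q\ne\delta_\mu$ on $[0,1]$ with mean $\mu$, define the distribution $F^{Q,b}$ by $dF^{Q,b}=L_{b,\mu}\,dQ$.

**Lemma 1** *Let $\mu\in(0,1)$. The distributions on $[0,1]$ with mean below $\mu$ are exactly the $F^{Q,b}$ with $b\in(0,1]$. For $F=F^{Q,b}$, the unique maximizer in (1) is $b$, and $\kappa(F,\mu)=\mathbb 1(b<1)$. Moreover, for $\beta\in[0,1]$,*
$$\mathrm E_F[\log L_{\beta,\mu}(X)]=\mathcal K_{\inf}(F,\mu)-\mathrm{KL}(F^{Q,b}\|F^{Q,\beta}).\tag{3}$$

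The proof is in Appendix E. The distributions with mean below $\mu$ and $\kappa=1$ are thus the union of the segments $\{F^{Q,b}:0<b<1\}$. "Almost every" will refer to Lebesgue measure on each of these segments.

## 3. Proposed Algorithms

Portfolio Sampling runs in epochs. Epoch $h$ has a leader $\ell_h$ and a reference level $m_h$. The *awake* arms are handled by a base policy. Each other arm is *asleep* and is only probed occasionally.

Arm $i$ carries a nonnegative polynomial $f_i$ on $[0,1]$. With $\Pi=\frac12(\Pi_0+\delta_1)$, its *wealth* and *stake* are
$$W_i=\int f_i\,d\Pi,\qquad s_i=\frac1{1-m_h}\int b\,f_i(b)\,\Pi(db).$$

**Algorithm 1: Portfolio Sampling**

Set $\ell_1=1$, $m_1=0$ and $f_i\equiv0$ for all $i$. For $h=1,2,\dots$:

1. Set $S=\{\ell_h\}$ (the awake arms) and $D=0$. For every $i$, set $n_i=0$ and add $h^{-2}$ to $f_i$.
2. Repeat the following for $\tau_h=K4^h$ rounds.
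   - Select at most one sleeping arm, each $i\notin S$ having probability $p_i=1/\max\{K,s_i\}$.
   - *Probe.* If an arm $I$ is selected, pull it, observe $r$, and replace $f_I(b)$ by $f_I(b)L_{b,m_h}(r)$.
   - *Base round.* Otherwise let $q$ be the distribution proposed by the base policy. Draw independently $J\sim q$ and $J'\sim q(\cdot\mid S)$, with $J'=\ell_h$ if $q(S)=0$. Pull $I=J$ if $J\in S$, and $I=J'$ otherwise. Observe $r$ and report $(J,r)$ to the base policy.
   - In both cases, add $1$ to $n_I$ and add $m_h-r$ to $D$. If $n_I\ge h^3$, add $I$ to $S$. If $D>2Kh^3$, set $S=[K]$ (the *alarm*).
3. Let $\hat\mu_i$ be the average reward of arm $i$ in this epoch. Among the arms with $n_i\ge h^3$, let $\ell_{h+1}$ maximize $\underline\mu_i=\hat\mu_i-h/\sqrt{n_i}$. Set $m_{h+1}=\max\{0,\ \underline\mu_{\ell_{h+1}}-(h+1)^{-3/2}\}$.

Step 3 is well defined because some arm has $n_i\ge4^h\ge h^3$. We always have $0\le m_h\le1-h^{-3/2}$. An arm sleeps during an initial segment of epoch $h$ and is probed at most $h^3$ times in it.

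Unless stated otherwise, the base policy is the following one.

**Algorithm 2: Base policy**

Set $x_i=4K$ for all $i$. At each call:

1. Put $\Phi=\sum_i x_i^{-1}$ and $Z=\sum_ix_i^{-2}$, and propose $q_i=x_i^{-2}/Z$.
2. On receiving $(J,r)$, add $e_i=(1-r)\big(\mathbb 1(i=J)/q_i-1\big)+4\Phi$ to each $x_i$.

**Remark 2** Neither algorithm solves an optimization problem or an equation, apart from taking a maximum over arms. The degree of $f_i$ is $O(\log^4T)$, and $\int b^k\,d\Pi=\frac12\big(1+\binom{2k}k4^{-k}\big)$. Hence $T$ rounds take $O(KT+K\log^8T)$ arithmetic operations.

**Remark 3** Several ingredients come from earlier work.

- Paying for rare exploration with negative regret, and testing the collected reward against a lower confidence bound, are ideas of Auer and Chiang (2016).
- Regret is turned into wealth in coin betting (Orabona and Pál, 2016), and Agrawal et al. (2021) relate $\mathcal K_{\inf}$ to portfolio regret.
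- The base round adapts the abstention device for sleeping experts (Chernov and Vovk, 2009).
- Algorithm 2 is an explicit variant of Poly-INF (Audibert and Bubeck, 2009). Zimmert and Marinov (2024) give other explicit updates.

## 4. Main Results

For a suboptimal arm $j$ and $\mu^*<1$, write $\mathcal K_j=\mathcal K_{\inf}(F_j,\mu^*)$ and $\kappa_j=\kappa(F_j,\mu^*)$. Terms $O(1)$ may depend on the instance and the policy. The optimal arm need not be unique.

**Theorem 4** *Portfolio Sampling satisfies $\bar R_T\le80\sqrt{KT}$ for all $T$ and all adversaries. On every stochastic instance with $\mu^*<1$, every suboptimal arm $j$ satisfies*
$$\mathrm E[N_j(T)]\le\frac{\log T+\frac{\kappa_j}2\log\log T}{\mathcal K_j}+O(1).\tag{4}$$
*If $\mu^*=1$, then $\mathrm E[N_j(T)]=o(\log T)$.*

**Theorem 5** *Consider any robust policy and any arm $j$. Fix the distributions of the other arms, and suppose that their largest mean is $\mu^*\in(0,1)$.*

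*(i) For every $F_j$ with mean below $\mu^*$,*
$$\mathrm E[N_j(T)]\ge\frac{\log T}{\mathcal K_j}-O(1).$$

*(ii) For every $Q\neq\delta_{\mu^*}$ with mean $\mu^*$ and almost every $b\in(0,1)$, the instance with $F_j=F^{Q,b}$ satisfies*
$$\limsup_{T\to\infty}\left\{\mathrm E[N_j(T)]-\frac{\log T+\frac12\log\log T}{\mathcal K_j}\right\}>-\infty .$$

Thus no robust policy improves (4) by an amount tending to infinity. This holds for every distribution with $\kappa_j=0$ and almost every distribution with $\kappa_j=1$. By part (i), a horizon-free policy whose second-order term tends to $-\infty$ on even one instance is not robust. IMED is such a policy.

**Remark 6** The exceptional set in (ii) cannot be removed. If $\Pi$ is mixed with atoms at countably many points, the proof of Theorem 4 gives (4) without the $\log\log T$ term whenever the maximizer in (1) is one of those points.

### General Outline of the Proof

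Write $m(t)$ for the reference level in round $t$. Put $\theta_{t,i}=p_is_i=\min\{1,s_i/K\}$ if arm $i$ is asleep in round $t$, and $\theta_{t,i}=0$ otherwise. Call the round *capped* for $i$ if $i$ is asleep and $s_i<K$. Both parts of Theorem 4 rest on the following accounting inequality.

**Lemma 7** *For every adversary, arm $i$ and horizon $T$,*
$$0\le\mathrm E[W_i(T)]\le2+\mathrm E\Big[\sum_{t=1}^T\theta_{t,i}\,(m(t)-r_{t,i})\Big]\le T+2.$$

**Proof** Step 1 adds at most $\sum_hh^{-2}<2$ to $W_i$ in total. A probe of $i$ changes $W_i$ by $s_i(m(t)-r_{t,i})$. Given the past and $r_t$, it occurs with probability $p_i$. ■

As Riou and Honda (2020) do, we separate a post-convergence term from a pre-convergence term:
$$\mathrm E[N_j(T)]\le\underbrace{\mathrm E[\#\{t\le T:j\text{ is probed}\}]}_{\text{(Post-CV)}}+\underbrace{\mathrm E[\#\{t\le T:j\text{ is awake}\}]}_{\text{(Pre-CV)}}.$$
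The next three propositions hold for any base policy.

**Proposition 8** *On a stochastic instance, for every $\mu\in(\mu_j,\mu^*]$ with $\mu<1$,*
$$\text{(Post-CV)}\le\frac{\log T+\frac12\kappa(F_j,\mu)\log\log T}{\mathcal K_{\inf}(F_j,\mu)}+O(1).$$

**Proposition 9** *On a stochastic instance with a suboptimal arm, there are a constant $C$ and a random epoch $H$ with $\mathrm E[4^H]<\infty$ such that:*

*(a) no suboptimal arm is awake in any epoch $h\ge H$;*

*(b) $\mu^*-m_h\le Ch^{-3/2}$ for all $h>H$.*

*In particular, $\text{(Pre-CV)}=O(1)$.*

**Proposition 10** *If the base policy has pseudo-regret at most $B(T)$ against every adversary, then Portfolio Sampling has*
$$\bar R_T\le B(T)+K\big(\log_4(16+12T/K)\big)^4 .$$

**Lemma 11** *Algorithm 2 has pseudo-regret at most $6\sqrt{KT}$.*

**Proof of Theorem 4** Propositions 8 and 9 with $\mu=\mu^*$ give (4). If $\mu^*=1$, let $\mu\uparrow1$. Then $\mathcal K_{\inf}(F_j,\mu)\to\infty$, since it is at least the divergence between the Bernoulli laws with means $\mu_j$ and $\mu$.

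For the adversarial bound, let $x=T/K$. If $x<16$, then $\bar R_T\le T\le4\sqrt{KT}$. If $x\ge16$, the inequality $(\log u)^4\le8^4e^{-4}\sqrt u$ for $u\ge1$ gives $(\log_4(16+12x))^4\le74\sqrt x$. Proposition 10 and Lemma 11 finish the proof. ■

Theorem 5 is proved in Appendix D. Each horizon gives the adversary a value function, whose logarithm grows in expectation by at most $\mathcal K_j$ per pull. No single horizon suffices, since its value function may start at order $T^\alpha$. We show that two value functions can both grow at nearly the maximal rate only if they are nearly equal. This lets us pass from each horizon to the next at a bounded total cost.

## 5. Comparison with Non-parametric TS

We compare the algorithms analytically and report no simulations. Non-parametric TS averages the number $1$ and the observed rewards of each arm with $\mathrm{Dir}(1,\dots,1)$ weights. It then pulls the arm with the largest average.

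**Proposition 12** *Let $K=2$, $T\ge2$, $n=\lceil4\log T\rceil$, and assume $T>2n$. Suppose both arms pay $0$ in the first $2n$ rounds, after which arm 1 always pays $\frac12$ and arm 2 always pays $1$. Then Non-parametric TS has $\bar R_T\ge\frac14e^{-18}(T-2n)$.*

Portfolio Sampling has regret $O(\sqrt T)$ on this sequence. The example is in the spirit of the attacks of Xu et al. (2021). Zimmert and Seldin (2021) observed a similar failure of Thompson Sampling experimentally.

## 6. Conclusion

For robust policies, the best second-order term in the number of pulls is $\frac{\kappa_j}{2\mathcal K_j}\log\log T$, in the sense of Theorems 4 and 5. An optimization-free algorithm attains it together with $O(\sqrt{KT})$ adversarial pseudo-regret.

Our lower bound uses both the absence of a known horizon and the adaptivity of the adversary. We do not settle the problem for a known horizon or for oblivious adversaries. The constant in (4) given by our proof is also very large when two distinct means are close, and a useful finite-time version remains to be found.

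## Appendix A. Proof of Proposition 8

We use Proposition 9, whose proof does not depend on this one. Let $b$ be the maximizer in (1) for $(F_j,\mu)$, and put $\mathcal K=\mathcal K_{\inf}(F_j,\mu)>0$ and $\kappa=\kappa(F_j,\mu)$. Let $\mathcal P$ be the set of rounds $t\le T$ in which $j$ is probed, and let $P=|\mathcal P|$.

Keep only the unit added to $f_j$ in the first epoch. Using (2) if $\kappa=1$, and the atom of $\Pi$ at $b=1$ if $\kappa=0$, we get
$$W_j(T)\ge\tfrac14(P+1)^{-\kappa/2}\prod_{t\in\mathcal P}L_{b,m(t)}(r_{t,j}).$$
Since $L_{b,m}\ge\min\{1,\frac{1-\mu}{1-m}\}L_{b,\mu}$ and $\mu\le\mu^*$,
$$\log L_{b,m}\ge\log L_{b,\mu}-\frac{(\mu^*-m)_+}{1-\mu}.$$
The variable $\log L_{b,\mu}(r_{t,j})$ has mean $\mathcal K$ and is independent of the event $\{t\in\mathcal P\}$. Take logarithms and expectations. Jensen's inequality and Lemma 7 give
$$\mathcal K\,\mathrm E[P]\le\log(4T+8)+\frac\kappa2\log(1+\mathrm E[P])+\frac1{1-\mu}\mathrm E\Big[\sum_{t\in\mathcal P}(\mu^*-m(t))_+\Big].\tag{5}$$

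Let $u_h(T)\le h^3$ be the expected number of elements of $\mathcal P$ in epoch $h$. By Proposition 9, the last term of (5) is at most $C+C\sum_hh^{-3/2}u_h(T)$ for a constant $C$.

Because $h^{-3/2}\to0$, this is at most $C'+\frac{\mathcal K}4\mathrm E[P]$ for another constant $C'$. The middle term of (5) has a bound of the same form. Hence $\mathrm E[P]=O(\log T)$.

Apply this at the end of epoch $h$ to get $\sum_{g\le h}u_g(\infty)=O(h)$. Summing over dyadic blocks of epochs gives $\sum_hh^{-3/2}u_h(\infty)<\infty$. The last term of (5) is therefore $O(1)$, and the middle term is at most $\frac\kappa2\log\log T+O(1)$. ■

## Appendix B. Proof of Proposition 9

Let $i^*$ be an optimal arm, and let $\gamma$ be the smallest positive difference between two means.

### B.1. Regular epochs

Call epoch $h$ *regular* if the following four conditions hold in it.

- **(R1)** At its end, $|\hat\mu_i-\mu_i|\le h/\sqrt{n_i}$ for each arm with $n_i\ge1$.
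- **(R2)** No arm with $\mu_i\le m_h-\gamma/2$ is probed $h^3$ times.
- **(R3)** The running sum of $m_h-r$, over the rounds whose pulled arm has mean at least $m_h+h^{-3/2}$, never exceeds $Kh^3$.
- **(R4)** Fewer than $\tau_h/2$ rounds are capped for $i^*$.

We claim that there are $C,c>0$ with
$$P(\text{epoch }h\text{ is not regular})\le Ce^{-ch^{3/2}}.\tag{6}$$
Condition on the earlier epochs. The successive rewards of an arm in epoch $h$ may be regarded as the first terms of a fresh i.i.d. sequence.

*(R1).* By Hoeffding's inequality and a union bound, it fails with probability at most $2K\tau_he^{-2h^2}$.

*(R2).* Fix such an arm and let $n=h^3-1$. Except with probability $e^{-n\gamma^2/8}$, its first $n$ rewards $X_k$ satisfy $\sum_k(m_h-X_k)\ge n\gamma/4$. Suppose this holds, and let $b=\lambda(1-m_h)$ with $\lambda\in[\gamma/16,\gamma/8]$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
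$$\prod_{k\le n}L_{b,m_h}(X_k)\ge e^{n\lambda(\gamma/4-\lambda)}\ge e^{n\gamma^2/128}.$$
The continuous part of $\Pi$ has density at least $\frac14$, so these $b$ have mass at least $\gamma h^{-3/2}/64$. Also $f_i\ge h^{-2}$ at the start of the epoch. After $n$ probes the stake is therefore at least
$$\bar s=\gamma^2h^{-7/2}e^{n\gamma^2/128}/1024 .$$
The probability that the arm is probed during the epoch at a stake of at least $\bar s$ is at most $\tau_h/\bar s$.

*(R3).* By Hoeffding's lemma, the exponential of $8h^{-3/2}$ times the running sum is a supermartingale. By Ville's inequality, the failure probability is at most $e^{-8Kh^{3/2}}$.

*(R4).* In a capped round, $i^*$ is probed with conditional probability $1/K$. It is probed at most $h^3$ times. So the failure probability is at most
$$P\big(\mathrm{Bin}(\tau_h/2,1/K)\le h^3\big)\le2^{h^3}e^{-4^h/4}.$$

This proves (6). Choose $h_0$ such that $2h^{-1/2}+(h+1)^{-3/2}<\gamma/2$ for all $h\ge h_0$. Let $G$ be the least integer at least $h_0$ such that all epochs $h\ge G$ are regular. By (6), $\mathrm E[4^G]<\infty$.

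### B.2. The epochs after G

Fix $h>G$ and write $\ell=\ell_h$. By (R1) in epoch $h-1$,
$$\mu_\ell-\gamma/2<m_h\le\max\{0,\mu_\ell-h^{-3/2}\}\le\mu_\ell.\tag{7}$$
Call arm $i$ *worse* if $\mu_i<\mu_\ell$. A worse arm has $\mu_i<m_h-\gamma/2$, so by (R2) only the alarm can wake it.

The alarm does not occur. If $m_h=0$, then $D\le0$ throughout. Otherwise, up to and including the round of a first alarm, the worse arms would contribute at most $Kh^3$ to $D$. By (7) and (R3), so would the other arms. Hence $D\le2Kh^3$.

Consequently, worse arms sleep throughout the epoch and are pulled fewer than $h^3$ times. In particular, $\mu_{\ell_{h+1}}\ge\mu_{\ell_h}$.

Let $H$ be the first epoch after $G$ with an optimal leader, with $H=\infty$ if there is none. All later leaders are optimal, which gives (a). In an epoch $h\ge H$, the most pulled arm has at least $4^h$ pulls and is optimal. By (R1),
$$m_{h+1}\ge\mu^*-2h2^{-h}-(h+1)^{-3/2},$$
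which gives (b).

### B.3. Bounding H

Let $G<h<H-1$. If $i^*$ were pulled $h^3$ times in epoch $h$, then (R1) would give $\mu_{\ell_{h+1}}\ge\mu^*-2h^{-1/2}>\mu^*-\gamma$. The next leader would be optimal, contradicting $h+1<H$.

Hence $i^*$ sleeps throughout epoch $h$. By (R4), $\theta_{t,i^*}=1$ in at least $\tau_h/2$ of its rounds. By (7), $\mu^*-m_h\ge\gamma$ in this epoch, and $\mu^*-m_h\ge0$ in every epoch after $G$. If $T$ is the last round of epoch $g$, it follows that
$$\sum_{t\le T}\theta_{t,i^*}(\mu^*-m(t))\ge\frac\gamma2\sum_{G<h<H-1,\ h\le g}\tau_h-\sum_{h\le G}\tau_h .$$
By Lemma 7, the left side has expectation at most $2$. Letting $g\to\infty$ gives $\mathrm E\big[\sum_{G<h<H-1}\tau_h\big]<\infty$. Either $H\le G+2$ or this sum is at least $K4^{H-2}$, so $\mathrm E[4^H]<\infty$. ■

## Appendix C. Adversarial Bounds

### C.1. Proof of Proposition 10

Fix a comparison arm $j$. We split the sum of $r_{t,j}-r_{t,I(t)}$ into three parts.

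*Base rounds with $j$ awake.* In each base round, define $\tilde r_i=r_{t,i}$ for $i\in S$ and $\tilde r_i=r_{t,J'}$ for $i\notin S$. This vector can be generated before $J$ is drawn, and the reported reward is $\tilde r_J$. The base policy therefore faces a legitimate adversary. We pad its game to $T$ rounds with zero vectors.

If $j\in S$, then $\tilde r_j-\tilde r_J=r_{t,j}-r_{t,I(t)}$. If $j\notin S$, then $\tilde r_j-\tilde r_J$ has conditional mean zero, because $I(t)$ and $J'$ have the same law. So this part has expectation at most $B(T)$.

*Probe rounds with $j$ awake.* Epoch $h$ has at most $(K-1)h^3$ of them.

*Rounds with $j$ asleep.* Write
$$r_{t,j}-r_{t,I(t)}=\theta_{t,j}(r_{t,j}-m(t))+(1-\theta_{t,j})(r_{t,j}-m(t))+(m(t)-r_{t,I(t)}).$$
By Lemma 7, the first terms have expected total at most $2$.

The second term is at most $1$ and vanishes outside capped rounds. Each capped round yields a probe of $j$ with probability $1/K$. So epoch $h$ has at most $Kh^3$ capped rounds in expectation.

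In epoch $h$, the third terms sum to the value of $D$ after the last round up to $T$ in which $j$ sleeps. No alarm preceded that round, so this value is at most $2Kh^3+1$.

Let $g$ be the epoch of round $T$. Adding the three parts gives
$$\bar R_T\le B(T)+2+4K\sum_{h\le g}h^3\le B(T)+K(g+1)^4.$$
Finally, $T>K(4^g-4)/3$ implies $g+1\le\log_4(16+12T/K)$. ■

### C.2. Proof of Lemma 11

We first check that $\Phi\le\frac14$ at all times. This holds initially. If it holds before a call, then $x_i\ge4$, $\delta:=4\Phi\le1$ and $e_i\ge\delta-1$. The new value thus satisfies
$$\Phi'\le\frac{\Phi}{1-(1-\delta)/4}=\frac\delta{3+\delta}\le\frac14 .$$

Since $x_i+e_i\ge\frac34x_i$,
$$\frac1{x_i+e_i}\le\frac1{x_i}-\frac{e_i}{x_i^2}+\frac{4e_i^2}{3x_i^3}.$$
We have $\sum_ie_ix_i^{-2}=4\Phi Z$. Also $|e_i|\le1$ for $i\ne J$ and $0\le e_J\le1/q_J$, so $e_i^2$ has conditional mean at most $2/q_i$. As $Z\ge\Phi^2/K$,
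$$\mathrm E[\Phi'\mid\text{past}]\le\Phi-\tfrac43\Phi Z\le\Phi-\frac{4\Phi^3}{3K}.$$

Let $\phi_t$ be the expectation of $\Phi$ at call $t$. By Jensen's inequality, $\phi_{t+1}\le\phi_t-4\phi_t^3/(3K)$. Hence $\phi_{t+1}^{-2}\ge\phi_t^{-2}+8/(3K)$, and so $\phi_t\le\sqrt{3K/(8t)}$.

After $T$ calls, $x_j$ is positive and has expectation
$$4K-\mathrm E\Big[\sum_t(r_{t,j}-r_{t,J_t})\Big]+4\sum_t\phi_t.$$
The pseudo-regret is therefore at most $4K+\sqrt{24KT}$. This is at most $6\sqrt{KT}$ when $T>36K$. Otherwise the trivial bound $T\le6\sqrt{KT}$ applies. ■

## Appendix D. Proof of Theorem 5

Write $\mu=\mu^*$ and $N=N_j$. Fix $Q$ and $b_0\in(0,1]$. For $b\in[b_0,1]$, write $F_b=F^{Q,b}$ and $\mathcal K_b=\mathcal K_{\inf}(F_b,\mu)$, and let $P_b,\mathrm E_b$ refer to the instance $F_j=F_b$. The constants $C,c>0$ may change from line to line, but they do not depend on $b$ or on time.

Put $z(x)=(\mu-x)/(1-\mu)$, so that $L_{b,\mu}=1+bz$ and $z(1)=-1$. Put $\nu=\frac12(Q+\delta_1)$, so that $dF_b/d\nu\le2/(1-\mu)$. For $\beta\in[0,1]$ and $F_\beta=F^{Q,\beta}$, Pinsker's inequality gives
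$$\mathrm{KL}(F_b\|F_\beta)\ge\tfrac12(\mathrm E_Q|z|)^2(b-\beta)^2 .\tag{8}$$
Taking $\beta=0$ in (3) and (8) shows that $\mathcal K_b\ge c$.

### D.1. The adversary's value function

The other arms keep their i.i.d. rewards throughout. Let $O_t\in(\{\emptyset\}\cup[0,1])^t$ record, for each of the first $t$ rounds, the reward of arm $j$ if it was pulled and $\emptyset$ otherwise. We use only adversaries that draw $r_{t+1,j}$ from a distribution determined by $O_t$.

For all these adversaries, $P(I(t+1)=j\mid O_t=o)$ is given by the same measurable function $p(o)$. Indeed, it is a ratio of probabilities of pull patterns when the policy is fed the rewards listed in $o$. We set it to $0$ when the denominator vanishes.

The other arms have means at most $\mu$, so robustness gives
$$\mathrm E\Big[-\sum_{t\le T}\mathbb 1(I(t)\ne j)\,z(r_{t,j})\Big]\le CT^\alpha .\tag{9}$$

Define $v_T(o)=0$ for records of length $T$. For shorter records, with $p=p(o)$, define
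$$v_T(o)=\operatorname*{ess\,sup}_{x\sim\nu}\big\{-(1-p)z(x)+p\,v_T(o,x)\big\}+(1-p)\,v_T(o,\emptyset).\tag{10}$$
Each $v_T$ is bounded and measurable. It is nonnegative, since $x=1$ is an atom of $\nu$. By backward induction, it is nondecreasing in $T$.

Starting from $o$, an adversary can make the expected remaining sum in (9) arbitrarily close to $v_T(o)$. It draws each $x$ from $\nu$ conditioned on nearly attaining the essential supremum. Apply (9) to the adversary that uses $F_b$ for $t$ rounds and then plays in this way. This gives
$$\mathrm E_b[v_T(O_t)]\le C(t+T^\alpha)\qquad(t\le T).\tag{11}$$

### D.2. One round

Let $V_T=4/b_0+v_T$. Fix a record $o$ of length $t<T$, and put
$$p=p(o),\qquad V=V_T(o),\qquad a=1-(1-p)\frac{V_T(o,\emptyset)}V,\qquad\sigma=\frac{1-p}V .$$
By (10), for $\nu$-almost every $x$,
$$p\,V_T(o,x)/V\le a+\sigma z(x).\tag{12}$$
At $x=1$ this gives $a\ge\sigma+pV_T(o,1)/V>0$. Thus $\beta:=\sigma/a$ lies in $[0,1]$, and $\beta<1$ if $p>0$. Note that $\beta$ does not depend on $b$. Define
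$$d=(\sqrt a-\sqrt p)^2+p\,\mathrm{KL}(F_b\|F_\beta),$$
where terms with a factor $p=0$ are read as zero.

**Lemma 13** *We have*
$$\mathrm E_b[\log V_T(O_{t+1})\mid O_t=o]-\log V\le p\,\mathcal K_b-d .\tag{13}$$
*If $V',d'$ are the corresponding quantities at $o$ for a horizon $T'\ge T$, then*
$$0\le\log(V'/V)\le C\sqrt{V'(d+d')}.\tag{14}$$

**Proof** The right side of (12) equals $aL_{\beta,\mu}(x)$. By (3), the outcome where $j$ is pulled contributes at most
$$p\log(a/p)+p\,\mathcal K_b-p\,\mathrm{KL}(F_b\|F_\beta)$$
to the left side of (13). By $\log y\le y-1$, the other outcome contributes at most $p-a$. The same inequality gives $p\log(a/p)\le2\sqrt{ap}-2p$, and (13) follows.

For (14), use $\sigma=a\beta$ and (8):
$$|\sqrt\sigma-\sqrt{pb}|\le|\sqrt a-\sqrt p|+\sqrt{p/b_0}\,|\beta-b|\le C\sqrt d .$$
The same bound holds for $\sigma'$ and $d'$.

If $p\le\frac12$, then $V^{-1/2}-V'^{-1/2}\le\sqrt2(\sqrt\sigma-\sqrt{\sigma'})$. If $p>\frac12$, then $V\ge4/b_0$ gives
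$$\sqrt{pb}-\sqrt\sigma\ge(\sqrt b-V^{-1/2})/\sqrt2\ge V^{-1/2}/\sqrt2.$$
In both cases $V^{-1/2}-V'^{-1/2}\le C\sqrt{d+d'}$. Finally,
$$\log(V'/V)\le2\big(\sqrt{V'/V}-1\big)=2\sqrt{V'}\,\big(V^{-1/2}-V'^{-1/2}\big).\qquad■$$

### D.3. Interpolating between horizons

Let $\rho=\alpha^{-1/2}$, $t_k=\lceil\exp(\rho^k)\rceil$ and $V^k=V_{2t_{k+1}}$. Choose $k_0$ such that $t_*:=t_{k_0}\ge e^4$ and $\log t_{k+1}\ge\sqrt\rho\,\log t_k$ for all $k\ge k_0$. For $k\ge k_0$ and $t_k\le t\le t_{k+1}$, define
$$\varphi_t=\frac\pi2\cdot\frac{\log(t/t_k)}{\log(t_{k+1}/t_k)},\qquad\Psi_t=\cos^2\varphi_t\,\log V^k(O_t)+\sin^2\varphi_t\,\log V^{k+1}(O_t).$$
The two definitions of $\Psi_{t_{k+1}}$ agree. Since $t_{k+2}^\alpha\le2t_k$, inequality (11) gives $\mathrm E_b[V^{k+1}(O_t)]\le Ct$ on this window.

Fix $t_k\le t<t_{k+1}$, and compute all angles within this window. Let $V,d$ and $V',d'$ be the quantities of Lemma 13 at $O_t$ for $V^k$ and $V^{k+1}$. Put
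$$w=\sin^2\varphi_{t+1},\qquad\eta=\varphi_{t+1}-\varphi_t\le\frac C{t\log t},\qquad\bar d_t=(1-w)d+wd',\qquad\epsilon_t=\frac1{\sqrt{\log t}}\le\frac12 .$$
By (13),
$$\mathrm E_b[\Psi_{t+1}-\Psi_t\mid O_t]\le p(O_t)\mathcal K_b-\bar d_t+(w-\sin^2\varphi_t)\log(V'/V).$$

Taylor's formula at $\varphi_{t+1}$ gives $w-\sin^2\varphi_t\le2\eta\sqrt{w(1-w)}+\eta^2$. We also have $w(1-w)(d+d')\le\bar d_t$ and $\log(V'/V)\le V'$. By (14), the last term above is therefore at most
$$C\eta\sqrt{V'\bar d_t}+\eta^2V'\le\epsilon_t\bar d_t+C\eta^2V'/\epsilon_t .$$
The expectation of $\eta^2V'/\epsilon_t$ is at most $C/(t(\log t)^{3/2})$, which is summable. Hence, for all $t\ge t_*$,
$$\mathrm E_b[\Psi_t]\le\mathcal K_b\,\mathrm E_b[N(t)]-\sum_{s=t_*}^{t-1}(1-\epsilon_s)\mathrm E_b[\bar d_s]+C.\tag{15}$$

### D.4. Proof of part (i)

Let $n\ge t_*$. For $n\le t<2n$, let $\omega_t$ be the number of consecutive rounds after $t$, up to round $2n$, in which $j$ is not pulled. Its law given $O_t$ does not depend on the adversary.

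Both horizons used in $\Psi_t$ are at least $2t\ge2n$. Taking $x=1$ throughout (10) shows that both $V^k(O_t)$ and $V^{k+1}(O_t)$ are at least $1+\mathrm E_b[\omega_t\mid O_t]$. By Jensen's inequality,
$$\mathrm E_b[\Psi_t]\ge\mathrm E_b[\log(1+\omega_t)].\tag{16}$$

For each $i\ge0$, the times $t\in[n,2n)$ with $N(2n)-N(t)=i$ form an interval, say of $g_i$ integers. Over this interval, $\prod_t(1+\omega_t)\ge g_i!\ge(g_i/e)^{g_i}$. Since $\sum_ig_i=n$, Gibbs' inequality yields
$$\begin{aligned}\frac1n\sum_{t=n}^{2n-1}\Big\{\log(1+\omega_t)+\mathcal K_b\big(N(2n)-N(t)\big)\Big\}&\ge\log n-1+\sum_i\frac{g_i}n\Big(\log\frac{g_i}n+i\mathcal K_b\Big)\\&\ge\log n-1-\log\sum_{i\ge0}e^{-i\mathcal K_b}.\end{aligned}$$
The last sum is bounded because $\mathcal K_b\ge c$. Take expectations and use (15) and (16):
$$\mathcal K_b\,\mathrm E_b[N(2n)]\ge\log n+\sum_{t=t_*}^{n-1}(1-\epsilon_t)\mathrm E_b[\bar d_t]-C.\tag{17}$$
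The sum is nonnegative, $N$ is nondecreasing, and by Lemma 1 every $F_j$ in part (i) is some $F^{Q,b}$. This proves part (i).

### D.5. Proof of part (ii)

This step follows the redundancy argument of universal coding (Rissanen, 1984). Suppose that
$$\mathcal K_b\mathrm E_b[N(T)]-\log T-\tfrac12\log\log T\to-\infty$$
for all $b$ in a set of positive measure. By Egorov's theorem, the divergence is uniform on a set $\Theta\subset[b_0,1)$ of positive measure, for some $b_0>0$.

Draw $b$ uniformly from $\Theta$, write $\mathbb E$ for the joint expectation, and put $\Lambda(n)=\sum_{t=t_*}^{n-1}\mathbb E[\bar d_t]$.

Since $\epsilon_t\le\frac12$, inequality (17) gives $\Lambda(n)=O(\log\log n)$. The window $[t_k,t_{k+1})$ thus contributes $O(k\rho^{-k/2})$ to $\sum_t\epsilon_t\mathbb E[\bar d_t]$, so this series converges. Using (17) again,
$$\Lambda(n)-\tfrac12\log\log n\to-\infty .\tag{18}$$

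We now bound $\Lambda(n)$ from below by mutual information, denoted $\mathcal I$. Given $b$ and $O_t$, the next entry of the record has law $(1-p)\delta_\emptyset+pF_b$. Its divergence from $(1-p)\delta_\emptyset+pF_\beta$ is $p\,\mathrm{KL}(F_b\|F_\beta)\le d$, and likewise for $\beta'$ and $d'$.

These two predictions depend only on $O_t$. The expected divergence from any such prediction is at least $\mathcal I(b;O_{t+1}\mid O_t)$. By the chain rule,
$$\Lambda(n)\ge\mathcal I(b;O_n)-\mathcal I(b;O_{t_*})\ge\mathcal I(b;O_n)-t_*\log\frac1{1-\mu},\tag{19}$$
where the last step uses $dF_b/dQ\le1/(1-\mu)$.

It remains to show that $O_n$ contains enough observations. If arm $j$ has i.i.d. rewards with law $\nu$, then $\mathrm E_\nu[z]=-\frac12$, and (9) gives $P_\nu(N(n)\le n/2)\le Cn^{\alpha-1}$. Let $M=\lfloor c\log n\rfloor$ with $c$ small enough. For large $n$, a change of measure gives
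$$P_b(N(n)<M)\le\Big(\frac2{1-\mu}\Big)^MCn^{\alpha-1}\le\frac CM .$$

Under $F_b$, the bounded variable $z(X)/\mathrm E_Q[z^2]$ has mean $b$. Let $\hat b$ be its average over the first $M$ rewards of arm $j$, and set $\hat b=0$ if $N(n)<M$. Then $\mathbb E[(\hat b-b)^2]\le C/M$. The Gaussian law maximizes differential entropy for a given second moment, so
$$\mathcal I(b;O_n)\ge\log|\Theta|-\tfrac12\log(2\pi eC/M)\ge\tfrac12\log\log n-C .$$
Together with (19), this contradicts (18). ■

## Appendix E. Proof of Lemma 1

Let $F$ have mean below $\mu$. Write $L_b=L_{b,\mu}$ and $g(b)=\mathrm E_F[\log L_b]$. The function $g$ is strictly concave, $g'(0)>0$, and
$$b\,g'(b)=1-\mathrm E_F[1/L_b]\qquad(0<b<1).$$
As $b\uparrow1$, we have $g(b)\to g(1)$ and $\mathrm E_F[1/L_b]\to\mathrm E_F[(1-\mu)/(1-X)]$. This follows from monotone convergence on $\{X>\mu\}$ and bounded convergence elsewhere.

The maximizer $b$ is therefore unique and positive. If $\kappa(F,\mu)=1$, then $b<1$ and $\mathrm E_F[1/L_b]=1$. Otherwise $b=1$, $\mathrm E_F[1/L_1]\le1$ and $F(\{1\})=0$.

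In both cases, set $Q=F/L_b+(1-\mathrm E_F[1/L_b])\delta_1$. This is a probability distribution, and $L_b\,dQ=dF$ because $L_1(1)=0$. Integrating gives $\mathrm E_Q[L_b]=1$, so $Q$ has mean $\mu$. Also $Q\ne\delta_\mu$, since $F\neq\delta_\mu$.

Conversely, $F^{Q,b}$ has mean $\mu-b\,\mathrm{Var}(Q)/(1-\mu)<\mu$. For this distribution, $g(b)-g(\beta)=\mathrm{KL}(F^{Q,b}\|F^{Q,\beta})\ge0$. Hence $b$ is the maximizer, and (3) follows from (1). ■

## Appendix F. Proof of Proposition 12

Each arm is pulled once in the first two rounds, almost surely. The arms are then symmetric until round $2n$. With probability at least $\frac12$, we therefore have $N_2(2n)\ge n\ge N_1(2n)\ge1$. Condition on such counts.

Suppose that the next $k$ rounds all use arm 1. By the aggregation property of Dirichlet weights, the index of arm 1 stochastically dominates $Y_k/2$, where $Y_k\sim\mathrm{Beta}(k+1,n)$. The index of arm 2 is at least $x$ with probability at most $(1-x)^n$. So arm 2 is pulled next with probability at most $c_k=\mathrm E[(1-Y_k/2)^n]$.

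By stochastic monotonicity and convexity,
$$c_k\le c_0\le\tfrac12\big(1+\mathrm E[(1-Y_0)^n]\big)=\tfrac34 .$$
The densities $n\binom{n+k}ky^k(1-y)^{n-1}$ of the $Y_k$ sum over $k\ge0$ to $n(1-y)^{-2}$. Splitting at $y=\frac12$ gives
$$\sum_{k<T}c_k\le\int_0^{1/2}4ne^{-ny/2}\,dy+Te^{-n/4}\le9 .$$
Since $1-y\ge e^{-2y}$ on $[0,\frac34]$, arm 2 is not pulled again up to round $T$ with conditional probability at least $e^{-18}$. On that event the regret is $(T-2n)/2$, and it is nonnegative in every case. ■
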